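# Rescaling Optimal Displacement Fields by Their Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models for distribution-valued data often act on the displacement field of an optimal transport map. The Kantorovich regression of Kim and Zhu multiplies each displacement by a function of the Kantorovich potential. We ask when a function of the displacement's length can be used instead, as in clipping or soft thresholding. For a positive density on a convex domain and an arbitrary target in that domain, all such shrinkages are optimal exactly when the map is optimal for two different costs $|x-y|^p$. This in turn forces optimality for every $1\le p\le 2$. The convex costs $h(|x-y|)$ for which optimality follows are precisely those with $h(\sqrt s)$ concave, and every compact set of exponents containing $[1,2]$ occurs. The threshold at $2$ comes from the difference between level sets of the potential and their connected components. For continuous surjective maps, the same condition decides whether the Sobolev distance between two links equals the Wasserstein distance between the distributions they produce.

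## 1. Introduction

Many data sets record a whole probability distribution for each unit. Optimal transport turns such an observation into a vector field that tells each point of a reference distribution where to move, and regression can then be carried out on these fields [Panaretos and Zemel, 2020]. The difficulty is that most operations on vector fields destroy optimality.

Under quadratic cost, the optimal map is $\mathrm{id}-\nabla\phi$ for a Kantorovich potential $\phi$. Kantorovich regression [Kim and Zhu, 2026] replaces $\phi$ by $f\circ\phi$ for a scalar link $f$, so each displacement is multiplied by $f'(\phi)$. Their Lemma 3.1 motivates this choice. If $\phi$ is $\mathcal C^2$ without critical points, $g$ is $\mathcal C^1$, and $\mathrm{id}-g\nabla\phi$ is cyclically monotone, then $g$ cannot vary along a connected component of a level set of $\phi$. Their model uses a single factor for the whole level set.

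In this paper, we ask when the factor can be a function of the length $|\nabla\phi|$. This is how vectors are usually shrunk in statistics, and the length, unlike the potential, involves no normalizing constant. The lemma above does not settle the question. An optimal map of a convex domain into itself may have jumps, and if it is continuous it has a fixed point, where $\nabla\phi=0$.

We give an answer that needs no regularity of the map or the target. Shrinking by length preserves optimality exactly when the map is optimal for two exponents (Theorem 3.1). Such a map is optimal for all exponents in $[1,2]$, even if the two given exponents are $7$ and $8$. We then determine all convex costs for which optimality follows (Theorem 3.2) and all bounded sets of exponents that occur (Theorem 3.4). For example, some map is optimal exactly for $p\in[1,2]\cup\{7,8\}$. The examples use the freedom that Kantorovich regression gives up, since they scale two components of a level set differently. Theorem 4.1 connects the condition to the loss function of that model.

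Earlier results give sufficient conditions or treat special maps. Radial maps are optimal for many costs at once [Cuesta-Albertos et al., 1993]. Cavalletti [2014, Lemma 4.4 of the arXiv version] shows that a distance-optimal plan which is monotone in its Monge potential is also optimal for the squared distance, and we reuse his argument in Appendix C. Brizzi and Portinale [2026] study which affine maps are optimal for $p\ne2$, and find that the matrix can have only one eigenvalue other than $1$. Smooth functions whose gradient length depends only on their value are called transnormal [Wang, 1987]. The failure of local conditions to imply optimality for non-quadratic costs is familiar from Loeper [2009]. Table 1 compares the closest results, and all proofs are in the Appendix.

| | KZ | CRT | Cav | BP | This paper |
|---|---|---|---|---|---|
| Necessary condition | ✓ | ✗ | ✗ | ✓ | ✓ |
| Non-affine maps | ✓ | ✓ | ✓ | ✗ | ✓ |
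| Discontinuous maps | ✗ | ✓ | ✓ | ✗ | ✓ |
| Non-quadratic costs | ✗ | ✓ | ✓ | ✓ | ✓ |

*Table 1. Scope of the results discussed above. KZ: Kim and Zhu; CRT: Cuesta-Albertos et al.; Cav: Cavalletti; BP: Brizzi and Portinale.*

## 2. Preliminary

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior $\Omega^\circ$. The reference probability measure $\bar\mu$ on $\Omega$ has an a.e. positive density. For a Borel map $T:\Omega\to\Omega$, write
$$v=\mathrm{id}-T,\qquad r=|v|,\qquad n=v/r,$$
with $n=0$ where $r=0$. Nothing is assumed about $T_\#\bar\mu$.

Let $\Gamma$ be the support of the plan $(\mathrm{id},T)_\#\bar\mu$. We call $y$ a *target* of $x$ if $(x,y)\in\Gamma$. The set $\Gamma$ is compact, and every point of $\Omega$ has a target.

A *cost profile* is a convex non-decreasing function $h$ on $[0,\infty)$ with $h(0)=0$. The map $T$ is *$h$-optimal* if its plan minimizes $\int h(|x-y|)$ among couplings with the same marginals. By Kantorovich duality [Villani, 2009, Theorem 5.10], this holds if and only if some Lipschitz potential $\psi$ satisfies
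$$\psi(x')-\psi(x)\le h(|x'-y|)-h(|x-y|)\qquad\text{for all }(x,y)\in\Gamma,\ x'\in\Omega. \tag{1}$$
It suffices to check (1) for a.e. $x$ with $y=T(x)$. Adding two instances gives
$$h(|x-y|)+h(|x'-y'|)\le h(|x-y'|)+h(|x'-y|)\qquad\text{for }(x,y),(x',y')\in\Gamma. \tag{2}$$
Optimality is preserved under uniform limits of $h$ or of $T$, and it does not depend on the density of $\bar\mu$.

For $h(t)=t^p/p$ we say *$p$-optimal*, and we define the closed set
$$\Sigma(T)=\{p\ge1: T\text{ is }p\text{-optimal}\}.$$
In this case (1) gives $\nabla\psi=r^{p-1}n$ a.e. on $\{r>0\}$, and a.e. on $\Omega$ if $p>1$.

A field is a *gradient* if it equals the gradient of a Lipschitz function a.e. A Lipschitz function $\phi$ is *$c$-concave* if $|x|^2/2-\phi$ is convex. Thus $T$ is $2$-optimal exactly when $v=\nabla\phi$ for a $c$-concave $\phi$.

## 3. Length-Based Rescaling

### 3.1. Shrinkage of a displacement field

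A *shrinkage rule* is a non-decreasing $1$-Lipschitz function $k$ on $[0,\infty)$ with $k(0)=0$. Examples are clipping, $\min(t,a)$, and soft thresholding, $(t-a)_+$. A rule acts on vectors by $k[z]=k(|z|)z/|z|$, with $k[0]=0$.

We call $T$ *shrinkable* if, for every shrinkage rule $k$, we have $k[v]=\nabla\phi_k$ for a $c$-concave $\phi_k$. Equivalently, every map $\mathrm{id}-k[v]$ is $2$-optimal.

**Theorem 3.1.** *For a Borel map $T:\Omega\to\Omega$, the following are equivalent.*

*(a) $T$ is shrinkable.*

*(b) $T$ is $2$-optimal, and $G(r)v$ is a gradient for some $G\in\mathcal C^1([0,\infty))$ whose derivative has no zero in $(0,\infty)$.*

*(c) $\Sigma(T)$ has at least two elements.*

*(d) $[1,2]\subset\Sigma(T)$.*

By (b), if one such nonlinear rescaling of an optimal field is optimal, then all shrinkages are. For a $c$-concave $\phi\in\mathcal C^2$, the choice $G(t)=t^2$ shows that shrinkability means that $\nabla^2\phi\,\nabla\phi$ is parallel to $\nabla\phi$. In other words, the length is locally constant along regular level sets, as the lemma of Kim and Zhu suggests.

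### 3.2. Level sets and their components

We next give a two-dimensional example. Let $0\le\rho<R$, $L>0$ and $\Omega=[-L,L]\times[0,R]$. The part of $\Omega$ outside the disc of radius $R$ about the origin has two components. Let $A$ be the left one, and set
$$T(x)=x-\rho\,x/|x|\ \text{ on }A,\qquad T(x)=0\ \text{ elsewhere}. \tag{3}$$
This rescales the displacement field of the potential $|x|^2/2$ on one component only.

Near each interior point, $k[v]=k(\varrho(|x|))\,x/|x|$, where either $\varrho(s)=s$ or $\varrho(s)=s\mathbf 1_{\{s\le R\}}+\rho\mathbf 1_{\{s>R\}}$. In both cases $s-k(\varrho(s))$ is nonnegative and non-decreasing. Hence $\mathrm{id}-k[v]$ is locally, and so globally, the gradient of a convex function. Thus $T$ is shrinkable.

However, $(0,R)$ has the target $(0,R-\rho)$, and $(L,R)$ has the target $0$. By (2), $h$-optimality requires
$$h\big(\sqrt{R^2+L^2}\big)-h(R)\le h\big(\sqrt{\rho^2+L^2}\big)-h(\rho). \tag{4}$$
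For $\rho=0$, $R=L=1$ and a power cost, this reads $2^{p/2}\le2$, so $\Sigma(T)=[1,2]$. Scaling both components alike would instead give a monotone radial map, which is optimal for every $p$.

Inequality (4) turns out to be the only obstruction.

**Theorem 3.2.** *Let $h$ be a cost profile. Every shrinkable map, on every $\Omega\subset\mathbb R^d$, is $h$-optimal if and only if $s\mapsto h(\sqrt s)$ is concave.*

Besides the powers $1\le p\le2$, this class contains the Huber loss, $\sqrt{1+t^2}-1$ and $\log\cosh t$. The same threshold governs the simplest componentwise operation on an arbitrary optimal map.

**Proposition 3.3.** *Let $1\le p\le2$, let $T$ be $p$-optimal with potential $\psi$, and let $A$ be a connected component of $\{\psi>t\}$. Then the map equal to $\mathrm{id}$ on $A$ and to $T$ elsewhere is $p$-optimal. For every $p>2$ this can fail.*

### 3.3. Sets of exponents

One might expect $\Sigma(T)$ to be an interval, but above $2$ it can be any compact set.

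**Theorem 3.4.** *Fix $\Omega$. A bounded set $F\subset[1,\infty)$ equals $\Sigma(T)$ for some $T:\Omega\to\Omega$ if and only if $F$ is empty, a single point, or a compact set containing $[1,2]$. In the last case, $T_\#\bar\mu$ can be chosen absolutely continuous.*

**Remark 3.5.** The maps constructed for the last case have jumps. An unbounded $\Sigma(T)$ is also closed and contains $[1,2]$, but we do not determine which unbounded sets occur.

## 4. Sobolev and Wasserstein Losses

Kantorovich regression is fitted with a Sobolev loss, while its predictions are assessed in the Wasserstein distance $W_2$. We compare the two for the composition operation, before the model's intercept is subtracted.

Let $\phi\in\mathcal C^1(\Omega)$ be $c$-concave, and suppose that $T=\mathrm{id}-\nabla\phi$ maps $\Omega$ onto $\Omega$. This holds when the source and target densities are bounded away from zero and infinity on $\Omega$ [Caffarelli, 1992].

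Call a link $f\in\mathcal C^2(\mathbb R)$ *admissible* if $f\circ\phi$ is $c$-concave, and let $\nu_f=(\mathrm{id}-\nabla(f\circ\phi))_\#\bar\mu$. Every concave $f$ with $0\le f'\le1$ is admissible, being an infimum of affine functions with slopes in $[0,1]$. Coupling through $\bar\mu$ gives
$$W_2(\nu_{f_1},\nu_{f_2})\le\|f_1\circ\phi-f_2\circ\phi\|_{\dot H^1(\bar\mu)}, \tag{5}$$
where $\|\cdot\|_{\dot H^1(\bar\mu)}$ is the $L^2(\bar\mu)$ norm of the gradient.

**Theorem 4.1.** *In this setting, the following are equivalent.*

*(a) $T$ is shrinkable.*

*(b) Equality holds in (5) for all admissible links.*

*(c) Equality holds in (5) for one admissible pair such that $f_1'f_2''-f_1''f_2'$ has no zero on $\phi(\Omega)$.*

Families with property (b) are called compatible, and they are the ones on which linearized optimal transport is exact [Boissard et al., 2015; Moosmüller and Cloninger, 2023]. Condition (c) covers the identity link paired with any admissible $f$ with $f''<0$. So the two losses agree for one such link exactly when the predictor's map is also optimal for a second exponent.

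**Remark 4.2.** Independent coordinates are not enough. On a rectangle, let $\phi=\phi_1(x_1)+\phi_2(x_2)$ be $\mathcal C^2$, with neither summand constant. Shrinkability would require $\phi_1''(x_1)=\phi_2''(x_2)$ wherever $\phi_1'(x_1)\phi_2'(x_2)\ne0$. Then $\phi_1'$ would be affine on each maximal interval where it is nonzero. This is impossible because $\phi_1'$ vanishes at both ends of such an interval, $T$ being onto. Hence (5) is strict for every pair as in (c).

## Appendix

### A. Proof of Theorem 3.1

The rules $k(t)=t$ and $k(t)=t/(1+t)$ show that (a) implies (b). Theorem 3.2, proved independently in Appendix B, shows that (a) implies (d), and (d) clearly implies (c).

The next lemma gives the remaining implications. For (b) take $q=2$. For (c), with exponents $p<q$, take $G(t)=t^{p-q}$.

**Lemma A.1.** *Let $T$ be $q$-optimal with potential $\psi$, where $q>1$, and put $w=\nabla\psi=r^{q-1}n$. Suppose that $\nabla\chi=G(r)w$ a.e. on $\{r>0\}$, where $\chi$ is Lipschitz, $G\in\mathcal C^1((0,\infty))$, and $G'$ has no zero. Then $T$ is shrinkable.*

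We use standard facts on a field $V\in BV_{\rm loc}$ [Ambrosio et al., 2000, Theorems 3.77 and 3.96, Proposition 3.92].

- The derivative $DV$ is the sum of a diffuse part $\tilde DV$ and a jump part $(V^+-V^-)\otimes N\,\mathcal H^{d-1}$, carried by a countably rectifiable set with normal $N$.
- The diffuse part vanishes on sets of finite $\mathcal H^{d-1}$ measure. It obeys the classical chain rule for $\mathcal C^1$ maps, evaluated at approximate limits.
- One-sided approximate limits exist $\mathcal H^{d-1}$-a.e. on any oriented countably rectifiable set.

*Proof.* By uniform approximation, assume that $k$ is $\mathcal C^1$ and vanishes on some $[0,\varepsilon]$. Put $V=k[v]$. We must show that $I-DV$ is a symmetric positive semidefinite (PSD) measure on $\Omega^\circ$. Let $Z=\{x:(x,x)\in\Gamma\}$, a compact set.

*Step 1: the diffuse part off $Z$.* Each point of $\Omega^\circ\setminus Z$ lies in a ball whose targets stay at a positive distance from the ball. There, by (1), $\psi$ is a minimum of functions with uniformly bounded Hessians, as in Gangbo and McCann [1996]. So $\psi$ is semiconcave, $w$ is locally $BV$, and the singular part of $Dw$ is negative semidefinite. Since $r$ is locally bounded below, $v$ is also locally $BV$.

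Let $\lambda$ be the sum of Lebesgue measure $\mathcal L^d$ and $|\tilde Dv|$. Write $\mathcal L^d=\vartheta\lambda$ and $\tilde Dv=(\vartheta I-M)\lambda$. For $\ell\in\mathcal C^1((0,\infty))$, the chain rule gives
$$\tilde D(\ell(r)n)=A_\ell(\vartheta I-M)\lambda,\qquad A_\ell=\ell'(r)P+\frac{\ell(r)}r(I-P),\qquad P=nn^\top .$$
The field $\ell(r)n$ is locally a gradient for $\ell_1(t)=t^{q-1}$ and for $\ell_2=G\ell_1$. Hence $A_{\ell_1}M$ and $A_{\ell_2}M$ are symmetric. Since $\ell_1'\ell_2-\ell_1\ell_2'=-G'\ell_1^2\ne0$, both $PM$ and $(I-P)M$ are symmetric. Thus $M$ is symmetric and commutes with $P$.

The matrix $A_{\ell_1}$ is the Hessian of $|\cdot|^q/q$ at $v$. By (1), it dominates the Alexandrov Hessian of $\psi$ a.e. Together with the sign of the singular part, this gives
$$A_{\ell_1}M\lambda=A_{\ell_1}\mathcal L^d-\tilde Dw\succeq0 .$$
As $A_{\ell_1}$ is positive definite and commutes with $M$, we get $M\succeq0$. Finally $0\preceq A_k\preceq I$, so
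$$I\mathcal L^d-\tilde DV=\big(\vartheta(I-A_k)+A_kM\big)\lambda$$
is symmetric and PSD.

*Step 2: jumps.* Suppose that at some $x\in\Omega^\circ$ the field $v$ has one-sided approximate limits $v^\pm$ with respect to a normal $N$. We show that $V^+-V^-$ is a nonpositive multiple of $N$.

The blow-ups $(\psi(x+\delta\xi)-\psi(x))/\delta$ converge to a continuous function with gradient $w^\pm$ on the two half-spaces. So $w^+$ and $w^-$ have the same tangential part $\tau$. By (1) and the uniform continuity of the gradient of the cost,
$$\psi(x'')-\psi(x')\le\langle w(x'),x''-x'\rangle+o(|x''-x'|)$$
uniformly over a.e. $x'$. The limit is therefore concave, and $\langle w^+-w^-,N\rangle\le0$.

If $r^+=r^-$, then $V^\pm=cw^\pm$ with a common $c\ge0$, and the claim follows.

If $r^+\ne r^-$, then $\tau=0$. This is clear when one length is zero, and otherwise the blow-up of $\chi$ gives $G(r^+)\tau=G(r^-)\tau$. So $w^\pm$ and $V^\pm$ lie on the line $\mathbb RN$. On that line $V$ is a non-decreasing function of $w$, and the claim follows again.

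*Step 3: the set $Z$.* Let $Z_\varepsilon$ be the compact set of points of $Z$ that have a target at distance at least $\varepsilon$. Near each point of $Z\setminus Z_\varepsilon$ we have $V=0$. By Steps 1 and 2, $m=I-DV$ is a symmetric PSD measure on $\Omega^\circ\setminus Z_\varepsilon$.

For $x\in Z_\varepsilon$, choose such a target $y$ and put $n_x=(x-y)/|x-y|$. For $x'\in Z$, inequality (2) gives $|x-y|^q\le|x-x'|^q+|x'-y|^q$. Since $q>1$, there is $\delta_0>0$ such that
$$\langle n_x,x-x'\rangle\le\tfrac14|x-x'|\qquad\text{whenever }|x-x'|\le\delta_0 .$$
Split $Z_\varepsilon$ into finitely many pieces of diameter at most $\delta_0$, on each of which $n_x$ is within $1/4$ of a fixed unit vector $e$. On a piece, $|\langle e,x-x'\rangle|\le|x-x'|/2$, so the piece lies in a Lipschitz graph. Hence $\mathcal H^{d-1}(Z_\varepsilon)<\infty$, and the $\delta$-neighborhood of $Z_\varepsilon$ has volume $O(\delta)$.

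Choose smooth cutoffs $0\le\zeta_\delta\le1$ that vanish near $Z_\varepsilon$, tend to $1$ elsewhere, and satisfy $\int|\nabla\zeta_\delta|\le C$. For $0\le\eta\in\mathcal C_c^\infty(\Omega^\circ)$,
$$\int\eta\zeta_\delta\,\mathrm d(\operatorname{tr}m)=\int\big(d\,\eta\zeta_\delta+\langle V,\nabla(\eta\zeta_\delta)\rangle\big)\,\mathrm dx\le C_\eta .$$
A PSD measure is controlled by its trace. So the fields $\eta\zeta_\delta V$ are bounded in $BV$, and $V\in BV_{\rm loc}(\Omega^\circ)$.

On $Z_\varepsilon$, the measure $DV$ has only a jump part. The field $v$ is a uniform limit of fields $k_j[v]$ of the type just treated. Each of them has one-sided limits $\mathcal H^{d-1}$-a.e. on the jump set of $V$, and hence so does $v$. Step 2 now shows that $m$ is symmetric and PSD on $Z_\varepsilon$ too. ∎

### B. Proofs of Theorem 3.2 and Proposition 3.3

Let $T$ be shrinkable. By $c$-concavity and continuity, every shrinkage rule $k$ satisfies
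$$\phi_k(x')-\phi_k(x)\le\langle k[x-y],x'-x\rangle+\tfrac12|x'-x|^2\qquad\text{for }(x,y)\in\Gamma,\ x'\in\Omega. \tag{6}$$
Write $\phi=\phi_{\rm id}$. By (6), an interior point at which $\phi$ is differentiable has a single target.

Let $C_z$ be the convex cone of directions $\xi$ with $z+s\xi\in\Omega$ for small $s>0$. We write $\partial_\xi$ for the one-sided derivative.

**Lemma B.1.** *For $z\in\Omega$ and $\xi\in C_z$, there is a target $y_\xi$ of $z$ such that, for every shrinkage rule $k$,*
$$\partial_\xi\phi_k(z)=\langle k[z-y_\xi],\xi\rangle=\min_{y:\,(z,y)\in\Gamma}\langle k[z-y],\xi\rangle. \tag{7}$$
*The length $|z-y_\xi|$ is constant on each convex subset of $C_z$ on which $\partial_\xi\phi(z)\ne0$.*

*Proof.* Inequality (6) at $z$ bounds the derivative above by the minimum. Let $y_\xi$ be a limit point of targets of $z+s\xi$ as $s\downarrow0$. Then (6) at $z+s\xi$, with $x'=z$, gives $\partial_\xi\phi_k(z)\ge\langle k[z-y_\xi],\xi\rangle$. This proves (7).

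Along a segment $\xi_s$, the function $s\mapsto\partial_{\xi_s}\phi_k(z)$ is Lipschitz. By (7), its derivative is $\langle k[z-y_{\xi_s}],\dot\xi_s\rangle$ a.e. If $\partial_{\xi_s}\phi(z)$ does not vanish, the quotient rule shows that $\partial_{\xi_s}\phi_k(z)/\partial_{\xi_s}\phi(z)$ is constant. For $k(t)=t/(1+t)$, this quotient is $1/(1+|z-y_{\xi_s}|)$. ∎

The next proof adapts the usual construction of characteristics for the eikonal equation [Cannarsa and Sinestrari, 2004].

**Lemma B.2.** *Let $x\in\Omega^\circ$ have the single target $y=x-rn$, with $r>0$ and $|n|=1$. For $0<t\le r$, every target of $x_t=y+tn$ has the form $x_t-\rho n$ with $\rho\ge t$.*

*Proof.* For $t<r$ and a target $y'$ of $x_t$, inequality (2) for the quadratic cost gives $\langle y-y',x-x_t\rangle\ge0$. Thus $\langle x_t-y',n\rangle\ge t$. Call a point $z$ *aligned* if all its targets lie on $z-\mathbb R_+n$. It remains to show that each $x_t$ is aligned.

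Fix $0<a<t_0<r$. The segment $[x_{t_0},x]$ lies in the open set $O$ of interior points all of whose targets are farther than $a$. Choose $s>0$ so that the closed balls of radius $s$ about its points lie in $O$. The function $\chi=\phi_{\min(\cdot,a)}/a$ is $1$-Lipschitz. By (7), it has slope $-1$ in some direction at every point of $O$.

Let $z\in[x_{t_0},x]$ be aligned. For $b<1$, the function $\chi+b|\cdot-z|$ has no minimum in the open ball $B(z,s)$. Its minimum over the closed ball therefore lies on the sphere. Letting $b\uparrow1$ gives a unit vector $e$ with $\chi(z-se)=\chi(z)-s$.

So $\chi$ has slope $-1$ along this whole radius, and (7) at $z$ gives $e=n$. At each $z'=z-\sigma n$ with $0<\sigma\le s$ we have $\partial_n\chi(z')=1$, so $z'$ is aligned by (7). Starting from $x$, finitely many such steps reach $x_{t_0}$. ∎

*Proof of sufficiency in Theorem 3.2.* Let $k=h'$. Then $k$ is non-decreasing and $k(t)/t$ is non-increasing, so $0\le k'(t)\le k(t)/t$ a.e. We make two reductions, both justified by the stability of optimality under uniform limits.

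- Replacing $k$ by a multiple of $\min(k(t),t/\varepsilon)+\varepsilon t$, we may assume that $k$ is a strictly increasing shrinkage rule.
- Replacing $v$ by $(1-\varepsilon)v$, we may assume that $\phi_\ell-|\cdot|^2/2$ is strictly concave for every shrinkage rule $\ell$. Indeed, $t\mapsto\ell((1-\varepsilon)t)$ is $1-\varepsilon$ times a shrinkage rule.

Fix $x\in\Omega^\circ$ with a single target $y=x-rn$. To obtain (1), we show that $x$ maximizes $\Psi=\phi_k-h(|\cdot-y|)$ over $\Omega$. By Lemma B.2, $\Psi$ is non-decreasing along the segment from $y$ to $x$. It therefore suffices to show that a maximizer $z$ lies on this segment.

We may assume $z-y=Le$ with $L>0$ and $|e|=1$. Maximality gives
$$\partial_\xi\phi_k(z)\le k(L)\langle e,\xi\rangle\qquad\text{for }\xi\in C_z. \tag{8}$$
On the convex set $C^-=\{\xi\in C_z:\langle e,\xi\rangle<0\}$, relations (7) and (8) give $\partial_\xi\phi(z)<0$. By Lemma B.1, $|z-y_\xi|$ equals a constant $\rho$ there. Since $y\in\Omega$, the direction $-e$ belongs to $C^-$. For this direction (8) gives $k(\rho)\ge k(L)$, so $\rho\ge L$.

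Define
$$\ell(t)=\min\{t,\ Lk(t)/k(L)\}.$$
Because $k(t)/t$ is non-increasing, $\ell$ equals $t$ on $[0,L]$ and $Lk(t)/k(L)$ on $[L,\infty)$, and it is a shrinkage rule. We claim that
$$\partial_\xi\phi_\ell(z)\le L\langle e,\xi\rangle\qquad\text{for }\xi\in C_z .$$
On $C^-$, the left side equals $\frac L{k(L)}\partial_\xi\phi_k(z)$, because $\rho\ge L$. Off $C^-$, it is at most $\frac L{k(L)}(\partial_\xi\phi_k(z))_+$, and $\langle e,\xi\rangle\ge0$. In both cases (8) proves the claim. Thus $z$ is the unique maximizer of the strictly concave function $\Phi=\phi_\ell-|\cdot-y|^2/2$.

We now locate that maximizer. If $r\le L$, all derivatives of $\Phi$ vanish at $x$, so $z=x$.

Suppose $r>L$. By Lemma B.2, the concave function $t\mapsto\Phi(y+tn)$ is non-decreasing on $[0,L]$, and its derivative at $t=r$ is $\ell(r)-r\le0$. So it attains its maximum at some $t\in[L,r]$. By (7) and Lemma B.2, $\partial_\xi\Phi(x_t)$ depends on $\xi$ only through $\langle n,\xi\rangle$. All derivatives of $\Phi$ at $x_t$ are therefore nonpositive, and $z=x_t$. ∎

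*Proof of necessity in Theorem 3.2.* Suppose that the continuous function $H(s)=h(\sqrt s)$ is not concave. Then
$$H(a+2b)-H(a+b)>H(a+b)-H(a)$$
for some $a\ge0$ and $b>0$. The shrinkable map (3), with $\rho^2=a$, $R^2=a+b$ and $L^2=b$, violates (4). For $d>2$, take the product of the rectangle with a cube and leave the other coordinates fixed. ∎

*Proof of Proposition 3.3.* Let $\tilde\psi$ equal $t$ on $A$ and $\psi$ elsewhere. It is Lipschitz and $\tilde\psi\le\psi$, so (1) persists for $x\notin A$. For $x\in A$ we need $\tilde\psi(x')-t\le|x'-x|^p/p$. This is clear unless $x'$ lies in another component of $\{\psi>t\}$.

In that case, $\psi$ attains its minimum over $[x,x']$ at an interior point $z$ of the segment, and $\psi(z)\le t$. Let $y$ be a target of $z$. By (1), $z$ is the point of the segment nearest to $y$, so $z-y\perp x'-z$. Since $p\le2$,
$$p\,(\psi(x')-t)\le\big(|z-y|^2+|x'-z|^2\big)^{p/2}-|z-y|^p\le|x'-z|^p\le|x'-x|^p .$$
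For $p>2$, the map (3) with $\rho=0$ and $R=L=1$ is a counterexample. It arises from $T\equiv0$, whose potential is $|x|^p/p$. ∎

### C. Proof of Theorem 3.4

Necessity follows from Theorem 3.1 and the closedness of $\Sigma(T)$. A map that exchanges two disjoint balls by translation violates (2) for every $p$, so the empty set occurs.

*Single points.* Choose non-collinear $x_0,y_1,y_2\in\Omega^\circ$ with $|x_0-y_1|\ne|x_0-y_2|$. Send $x$ to the $y_j$ that minimizes $|x-y_j|^p-|x_0-y_j|^p$. This map is $p$-optimal.

Near $x_0$, the distances $a_j=|x-y_j|$ have independent gradients, and both $y_j$ are targets along the level surface of $a_1^p-a_2^p$ through $x_0$. If the map were $q$-optimal, (2) would make $a_1^q-a_2^q$ constant on that surface. This forces $(a_1/a_2)^{p-1}=(a_1/a_2)^{q-1}$ at $x_0$, so $q=p$.

Now let $F$ be compact, with $[1,2]\subset F\subset[1,M]$.

*Step 1: a map that omits one exponent.* Fix $p_0>2$ outside $F$. Choose $2\le a<p_0<b$ with $(a,b)\cap F=\emptyset$. Put $\alpha=2^{1-a}$, $\beta=2^{1-b}$, $X=2^{1-p}$ and
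$$Q(p)=(\alpha+\beta)X^2-\alpha\beta X-X^3=X(\alpha-X)(X-\beta).$$
Then $Q(p)>0$ exactly when $a<p<b$.

For small $\theta\in(0,1)$, set
$$\varepsilon=8^{-M}\theta^2,\qquad \varepsilon_1=(2+\alpha\beta)\varepsilon,\qquad \varepsilon_2=(\alpha+\beta)\varepsilon,\qquad z_1=-\theta e_1,\qquad z_2=\theta e_1 .$$
Let $W=B(z_1,1+\varepsilon_1)\cup B(z_2,1+\varepsilon_2)\subset B(0,3)$, and let $u$ be the distance to the complement of $W$.

For $x\in W$, choose a unit vector $m\perp e_1$ with $\langle m,x\rangle\ge0$. Since $x+u(x)m\in\overline W$, for some $j$ we have
$$|x-z_j|^2+u(x)^2\le(1+\varepsilon_j)^2\le1+7\varepsilon .$$
Hence $\{u>1\}$ splits into two sets $A_j\subset B(z_j,\theta/2)$, at distance at least $\theta$ from each other. On $A_j$ we have $u\le1+\varepsilon_j$, with equality at $z_j$.

Define $\rho_1(s)=\rho_2(s)=s/2$ for $s\le1$. For $s>1$, let $\rho_2(s)=1/4$ and
$$\rho_1(s)=\begin{cases}1/2,& s-1\le\alpha\beta\varepsilon,\\ 1/8,&\alpha\beta\varepsilon<s-1\le(1+\alpha\beta)\varepsilon,\\ 0,&\text{otherwise.}\end{cases}$$
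On $U_j=\{u\le1\}\cup A_j$ and for $p>1$, set
$$T=\mathrm{id}-\rho_j(u)\nabla u,\qquad \psi_p=\int_0^u\rho_j(s)^{p-1}\,\mathrm ds .$$
The map $T$ is the identity outside $W$. It moves a.e. $x\in W$ a distance $r=\rho_j(u(x))$ toward its nearest point $\pi(x)\in\partial W$. We check (1) for $p\in F\cap[2,M]$, with $y=T(x)$ and $x'\in\mathbb R^d$.

*Case 1: $x,x'\in U_j$.* We have $u(y)=u(x)-r$, and $s-\rho_j(s)$ is non-decreasing. So the function
$$s\mapsto\int_0^s\rho_j^{p-1}-\frac{|s-u(y)|^p}p$$
is maximal at $s=u(x)$. As $|u(x')-u(y)|\le|x'-y|$, this gives (1).

*Case 2: $x,x'$ lie in different sets $A_j$, and $r=0$.* Then $x\in A_1$, and $\psi_p(x')-\psi_p(x)\le\varepsilon Q(p)\le0$.

*Case 3: $x,x'$ lie in different sets $A_j$, and $r\ge1/8$.* Write $y=(1-t)x+t\pi(x)$ with $t=r/u(x)\le1/2$. Since $|x'-\pi(x)|\ge1$,
$$\begin{aligned}|x'-y|^2&=(1-t)|x'-x|^2+t|x'-\pi(x)|^2-t(1-t)u(x)^2\\&\ge r^2+\tfrac12\theta^2-t\,(u(x)^2-1)\ \ge\ r^2+\tfrac14\theta^2 .\end{aligned}$$
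By convexity of $s^{p/2}$, the right side of (1) is at least $r^{p-2}\theta^2/8\ge8\varepsilon$. The left side is at most $\max_j\varepsilon_j\le3\varepsilon$.

So $T$ is $p$-optimal for $p\in F\cap[2,M]$, on every closed ball containing $W$. Also $r^2v=\nabla\psi_4$, so Theorem 3.1 adds $[1,2]$. For $p>1$ the gradient of a potential is determined by $T$, so any potential equals $\psi_p$ up to a constant.

At $p_0$, inequality (1) with $x=y=z_1$ and $x'=z_2$ would require
$$8^{-M}\theta^2\,Q(p_0)\le(2\theta)^{p_0}/p_0 .$$
This fails for small $\theta$, because $p_0>2$. Hence $F\subset\Sigma(T)$ and $p_0\notin\Sigma(T)$.

Case 1 also applies to the profiles $2\rho_j$. So $2\psi_2$ is locally, and hence globally, $c$-concave. It follows that $|T(x)-T(x')|\ge|x-x'|/2$ on a set of full measure, and $T$ preserves absolute continuity.

*Step 2: combining the maps.* Each map from Step 1 omits an open set of exponents, so countably many of them together omit all of $[1,\infty)\setminus F$. Rescale and translate them so that the copies $B_i$ of $B(0,3)$ are disjoint subsets of $\Omega$. Let $T$ be the $i$th map on $B_i$ and the identity elsewhere. A potential for $T$ restricts to a potential on each $\overline{B_i}$, so $\Sigma(T)\subset F$.

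For $p\in F$ with $p>1$, let $\psi^i$ be the $i$th potential, which vanishes outside $B_i$. The sum $\psi=\sum_i\psi^i$ is Lipschitz. The only new case of (1) is $x,y\in B_i$ and $x'\in B_j$ with $j\ne i$. Choose $z\in[y,x']$ outside both balls. Then, with $h(t)=t^p/p$,
$$\psi^j(x')\le h(|x'-z|),\qquad-\psi^i(x)\le h(|z-y|)-h(|x-y|).$$
Adding these and using the superadditivity of $h$ gives (1). The exponent $1$ follows by closedness, so $\Sigma(T)=F$. ∎

### D. Proof of Theorem 4.1

For admissible $f_1,f_2$, write $T_j=\mathrm{id}-f_j'(\phi)v$ and $J=f_1'f_2''-f_1''f_2'$. Put
$$a=T_1-T_2,\qquad b=f_1'(\phi)v,\qquad E=(f_2-f_1)(\phi)-\tfrac12\langle a,b\rangle .$$
Let $\Delta$ denote the increment from $x$ to $x'$, and let $o(1)$ tend to zero uniformly as $|\Delta x|\to0$. Then
$$\begin{aligned}\langle\Delta a,b\rangle-\langle a,\Delta b\rangle&=\big(f_1'(\phi)\,\Delta f_2'(\phi)-f_2'(\phi)\,\Delta f_1'(\phi)\big)\langle v(x),v(x')\rangle\\&=J(\phi)r^2\langle v,\Delta x\rangle+o(1)|\Delta x| .\end{aligned}$$
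Expanding $\Delta\langle a,b\rangle$ and using $\Delta T_1=\Delta x-\Delta b$, we obtain
$$\Delta E=\langle a,\Delta T_1\rangle-\tfrac12J(\phi)r^2\langle v,\Delta x\rangle+o(1)\big(|\Delta x|+|\Delta T_1|\big). \tag{9}$$

We also use the following fact. If $\omega$ is Lipschitz with $\nabla\omega$ parallel to $\nabla\phi$, and $\beta$ is continuous, then $\beta(\phi)\nabla\omega$ is a gradient. For smooth $\beta$ its curl is $\beta'(\phi)\nabla\phi\wedge\nabla\omega=0$, and the general case follows by uniform approximation.

*(a) implies (b).* By continuity, we may replace $f_j$ by $(1-\varepsilon)f_j$, so that $|\Delta T_j|\ge\varepsilon|\Delta x|$.

By Theorem 3.1, $T$ is $1$-optimal. Its potential $u$ is $1$-Lipschitz and satisfies $u(x)-u(T(x))=r(x)$. Call a segment on which $u$ has slope $1$ a ray, as in Caffarelli et al. [2002]. By the strict triangle inequality, a ray through an interior point of another ray has the same direction.

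Suppose $r(x)>0$. Since $T$ is onto, $x=T(x'')$ for some $x''\ne x$. Then $x$ is interior to the ray $[T(x),x'']$. Let $I_x$ be the component containing $x$ of the set $\{r>0\}\cap(x+\mathbb Rn(x))$. The subset of $I_x$ where $n=n(x)$ is closed in $I_x$, and by the preceding remarks it is open in the line. So $I_x$ is an open segment on which $n$ is constant, and $r=0$ at its endpoints.

Each $T_j$ maps $\overline{I_x}$ continuously and injectively into the same line and fixes its endpoints. Hence $T_j(I_x)=I_x$, and $T_j$ is a homeomorphism of $\Omega$. Put $S=T_2\circ T_1^{-1}$. For every $z$, either $S(z)=z$, or $z$ and $S(z)$ lie in a common open segment of $\Omega$.

On bounded intervals $t^3$ agrees with a multiple of a shrinkage rule, so $r^2v$ is a gradient. By the fact above, $J(\phi)r^2v=\nabla\omega$ for some $\omega\in\mathcal C^1(\Omega)$. By (9), the function $\zeta=(E+\omega/2)\circ T_1^{-1}$ is differentiable on $\Omega$, with gradient $z-S(z)$.

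Given $y\in\Omega$, let $z$ maximize $\zeta-|\cdot-y|^2/2$ over $\Omega$. The vector $N=y-S(z)$ then satisfies $\langle N,z'-z\rangle\le0$ for all $z'\in\Omega$. The segment property gives $\langle N,S(z)-z\rangle=0$, so $|N|^2=\langle N,y-z\rangle\le0$. Thus $z=S^{-1}(y)$.

This is (1) for $S$ and the quadratic cost. So $S$ is optimal from $\nu_{f_1}$ to $\nu_{f_2}$, and equality holds in (5).

*(b) implies (c).* Take $f_1=\mathrm{id}$ and any $f_2$ with $0<f_2'<1$ and $f_2''<0$.

*(c) implies (a).* The plan $(T_1,T_2)_\#\bar\mu$ is optimal, and its support is $\{(T_1(x),T_2(x)):x\in\Omega\}$. Let $\zeta$ be a continuous dual potential. The duality inequality, applied at $x$ and at $x'$, gives
$$\Delta(\zeta\circ T_1)=\langle a,\Delta T_1\rangle+o(1)|\Delta T_1| .$$
By (9), the continuous function $\omega=2(\zeta\circ T_1-E)$ satisfies
$$\Delta\omega=J(\phi)r^2\langle v,\Delta x\rangle+o(1)\big(|\Delta x|+|\Delta T_1|\big).$$

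The map $T_1$ is the continuous gradient of a convex function. It therefore has locally finite variation in $\Omega^\circ$ on almost every line parallel to a coordinate axis. Summing the last display over fine partitions of these lines gives $\nabla\omega=J(\phi)r^2v$.

Since $J$ has no zero on $\phi(\Omega)$, the fact above with $\beta=1/J$ shows that $r^2v$ is a gradient. Theorem 3.1, with $G(t)=t^2$, completes the proof. ∎

## References

Ambrosio, L., Fusco, N., & Pallara, D. (2000). *Functions of bounded variation and free discontinuity problems*. Oxford University Press.

Boissard, E., Le Gouic, T., & Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. *Bernoulli*, 21.

Brizzi, C., & Portinale, L. (2026). On the $q$-integrability of $p$-Wasserstein barycenters. arXiv:2602.18293.

Caffarelli, L. A. (1992). Boundary regularity of maps with convex potentials. *Communications on Pure and Applied Mathematics*, 45.

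Caffarelli, L. A., Feldman, M., & McCann, R. J. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the American Mathematical Society*, 15.

Cannarsa, P., & Sinestrari, C. (2004). *Semiconcave functions, Hamilton–Jacobi equations, and optimal control*. Birkhäuser.

Cavalletti, F. (2014). Monge problem in metric measure spaces with Riemannian curvature-dimension condition. *Nonlinear Analysis*, 99. arXiv:1310.4036.

Cuesta-Albertos, J. A., Rüschendorf, L., & Tuero-Díaz, A. (1993). Optimal coupling of multivariate distributions and stochastic processes. *Journal of Multivariate Analysis*, 46.

Gangbo, W., & McCann, R. J. (1996). The geometry of optimal transportation. *Acta Mathematica*, 177.

Kim, K., & Zhu, C. (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.

Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. *Acta Mathematica*, 202.

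Moosmüller, C., & Cloninger, A. (2023). Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations. *Information and Inference*, 12.

Panaretos, V. M., & Zemel, Y. (2020). *An invitation to statistics in Wasserstein space*. Springer.

Villani, C. (2009). *Optimal transport: Old and new*. Springer.

Wang, Q.-M. (1987). Isoparametric functions on Riemannian manifolds. I. *Mathematische Annalen*, 277.
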